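\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[square,comma,sort&compress,numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Proj}{\operatorname{Proj}}

\title{A Nearly Tight Dimension Bound for Finding Third-Order Critical Points
of Functions with Lipschitz Third Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Approximate first-order and second-order critical points can be found with a number of
derivative evaluations that is independent of the dimension $n$. The adaptive high order
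method (AHOM) of Zhu, Han and Jiang also finds third-order critical points, measured by the
Frobenius norm of the third derivative on a low eigen-subspace of the Hessian, but its bound
contains a factor $n^6$. We show that the right factor is $n^4$, up to logarithms, when the
third derivative is $L_3$-Lipschitz in the spectral norm. Let $\Delta$ be the initial gap,
$\epsilon_3$ the third-order tolerance and $Q=\Delta L_3^3n^4\epsilon_3^{-4}$. If $n$ is large
and $\sqrt n\le Q\le\exp(n^{1/6})$, then every randomized algorithm needs
$Q/(\log Q)^{O(1)}$ evaluations. This holds even if each evaluation returns all derivatives
and no condition is imposed on the gradient or the smallest eigenvalue. Conversely, $O(1+Q)$
evaluations meet the third-order tolerance when the parameters of the measure satisfy
$\beta\ge 9n/2$ and $\kappa\ge L_3$, and AHOM attains the factor $n^4$ after one subroutine is
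replaced. For Lipschitz $p$-th derivatives with $p>3$, we obtain a lower bound of order
$n^{(p+1)/(p-2)}$ up to logarithms, which we do not match.
\end{abstract}

\section{Introduction}
We are concerned with the number of evaluations needed to solve, in a local sense, the problem
\begin{equation}\label{prob}
\min_{x\in\mR^n}f(x),
\end{equation}
where $f$ is smooth, nonconvex and bounded below. For the first two orders of criticality this
number does not depend on $n$. If the $p$-th derivative is Lipschitz continuous, regularization
methods reach a gradient of norm at most $\epsilon_1$ and a smallest Hessian eigenvalue of at
least $-\epsilon_2$ within $O(\max\{\epsilon_1^{-(p+1)/p},\epsilon_2^{-(p+1)/(p-1)}\})$
evaluations \citep{NP06,BGMST17,CGT17}. Such a point may still be a degenerate saddle. To rule
out the saddles that the third derivative can detect, Anandkumar and Ge \citep{AG16} introduced
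a third-order measure: the Frobenius norm of $\nabla^3f(x)$ on a \emph{competitive subspace},
spanned by eigenvectors of $\nabla^2f(x)$ with small eigenvalues. Zhu, Han and Jiang
\citep{ZHJ20} developed this into the adaptive high order method (AHOM), which needs no
Lipschitz constants as input and assumes Lipschitz continuity only in the spectral norm. For
$p=3$ it takes
\begin{equation}\label{ahom}
O\big(\max\{\epsilon_1^{-4/3},\ \epsilon_2^{-2},\ \beta^4\epsilon_3^{-4}\}\big)
\end{equation}
iterations. Here $\beta$ is the approximation ratio of the subroutine that picks the third-order
direction. That subroutine is guaranteed to work for $\beta$ of order $n^{3/2}$, so
\eqref{ahom} contains a factor $n^6$. The best dependence on $n$ was left open in \citep{AG16}.

Part of this factor is easy to remove, because a ratio $\beta=O(n)$ is available. The ratio
cannot be made smaller, since the Frobenius norm of a third-order tensor can exceed its spectral
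norm by a factor of order $n$ \citep{LNSU18}. However, this fact only limits the analysis of a
single step. An algorithm is free to choose where it stops. It might, for instance, look for a
point with few nonpositive eigenvalues, where the two norms are close. It is therefore not clear
that any dependence on $n$ is necessary.

In this paper we prove that a factor $n^4$ is necessary, up to logarithms. Suppose that
$\nabla^pf$ is $L_p$-Lipschitz for some $p\ge3$, let $\Delta$ bound the initial gap, and put
\begin{equation}\label{Q}
Q=\Delta\,L_p^{3/(p-2)}\left(\frac{n}{\epsilon_3}\right)^{(p+1)/(p-2)} .
\end{equation}
For large $n$ and $\sqrt n\le Q\le\exp(n^{1/6})$, Theorem~\ref{thm:lower} shows that every
randomized algorithm needs $Q/(\log Q)^{c}$ evaluations to bring the third-order measure below
$\epsilon_3$, where $c$ depends only on $p$. The algorithm may see all derivatives, and the
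parameters of the competitive subspace are arbitrary. The condition on $Q$ holds whenever
$\Delta$, $L_p$ and $\epsilon_3$ are fixed and $n$ is large. In that regime every point of the
hard function is already an approximate second-order critical point, so the whole cost is due to
the third-order condition. For $p=3$ we have $Q=\Delta L_3^3n^4\epsilon_3^{-4}$, and a simple
method needs $O(1+Q)$ evaluations if $\beta\ge9n/2$ and the Lipschitz estimate in the measure is
at least $L_3$ (Theorem~\ref{thm:upper}). Thus the factor $n^6$ in \eqref{ahom} can be improved to
$n^4$, and no further power of $n$ can be saved. For $p>3$ our bounds do not match.

Several lower bounds for nonconvex optimization precede ours. Carmon et al.\ \citep{CDHS20}
proved that $\epsilon_1^{-(p+1)/p}$ is optimal among randomized algorithms. For $p=2$, the term
$\epsilon_2^{-3}$ was shown to be optimal for zero-respecting algorithms by Arjevani et al.\
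\citep{ACDFSS20}, and for randomized algorithms by Chen et al.\ \citep{CWZ26}. These proofs hide
a new orthogonal direction for every evaluation. They need the dimension to be at least the
number of evaluations, and so cannot give a bound that is superlinear in $n$. Cartis et al.\
\citep{CGT20} obtained dimension-free bounds for critical points of any order, with univariate
examples showing sharpness for their method. Their measure is different: it is defined by global
minimization of a Taylor model. Lower bounds in fixed dimension are known for first-order points
\citep{BM20,HZ23}, and rest on keeping the gradient large. We know of no earlier lower bound for
third-order critical points that grows with $n$ when all derivatives are available.

Our hard function must be bounded, reuse the same coordinates many times, and have nearly $n$
negative eigenvalues everywhere outside a hidden set. We start from a periodic function $h$ whose
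Hessian has many positive eigenvalues wherever $h$ is not unusually large. If $\Phi$ decreases in
$h(y)$, then $\Phi(h(y))$ has many negative eigenvalues at those points, because the second
derivative of $\Phi$ contributes only a term of rank one. It is then enough to arrange monotonicity
in a few scalar variables. We use these variables as the digits of a binary counter, with a fresh
random translate of $h$ for every carry. Some of the ingredients are borrowed. The counter
follows the Klee--Minty cube \citep{KM72}, and the gates and the simulation argument follow
\citep{WS16,CDHS20}. The function $h$ is a Gaussian field whose Hessian is a random matrix
shifted by the value of the field, a structure familiar from spin glasses \citep{Fyo04,Sub21}.

Section~\ref{sec:pre} fixes the notation, the assumptions and the critical measures.
Section~\ref{sec:hard} constructs the hard function, and Section~\ref{sec:lower} proves the lower
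bound. Section~\ref{sec:upper} gives the upper bound and its consequence for AHOM. The
probabilistic estimates are collected in the appendix.

\section{Preliminaries}\label{sec:pre}
This section states the problem precisely. The measures are those of \citep{ZHJ20}.

\subsection{Notations}
For a tensor $\cT$ of order $j$, we write $\|\cT\|_F$ for the Frobenius norm and
\[
\|\cT\|=\max_{\|w_1\|=\dots=\|w_j\|=1}|\cT(w_1,\dots,w_j)|
\]
for the spectral norm. If $V$ is a subspace with orthogonal projector $\Pi$ and $\cT$ has order
three, then $\Proj_V\cT=\cT(\Pi,\Pi,\Pi)$. If $v_1,\dots,v_d$ is an orthonormal basis of $V$, then
\begin{equation}\label{fiber}
\|\Proj_V\cT\|_F^2=\sum_{i,j=1}^d\|\cT(v_i,v_j,\Pi)\|^2\le d^2\|\cT\|^2 .
\end{equation}
Unless stated otherwise, $C$ denotes a constant that depends only on $p$ and may change from line
to line. The phrase ``for large $n$'' means for $n\ge n_0(p)$.

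\subsection{Lipschitz Assumption and Oracle}
Fix an integer $p\ge3$. Given a starting point $x_0$, we assume that
\begin{equation}\label{class}
f(x_0)-\inf f\le\Delta,\qquad
\|\nabla^pf(x)-\nabla^pf(y)\|\le L_p\|x-y\|\quad\text{for all }x,y\in\mR^n .
\end{equation}
An \emph{evaluation} at $x$ returns $f(x)$ and all derivatives of $f$ at $x$. A randomized
algorithm chooses each evaluation point, and finally its output, as a measurable function of a
random seed and the earlier answers. The points are unrestricted, and computation between
evaluations is free. The upper bounds use only the first three derivatives.

\subsection{Approximate Critical Points}
The first two measures are $\chi_{f,1}(x)=\|\nabla f(x)\|$ and
$\chi_{f,2}(x)=\max\{0,-\lambda_n\}$, where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of
$\nabla^2f(x)$. Let $v_1,\dots,v_n$ be corresponding orthonormal eigenvectors, and let
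$V_i=\operatorname{span}\{v_i,\dots,v_n\}$.

\begin{definition}[\citep{AG16,ZHJ20}]\label{def:chi}
Let $\beta,\kappa>0$. The competitive subspace at $x$ is $V_i$, where $i$ is the smallest index with
\[
\|\Proj_{V_i}\nabla^3f(x)\|_F^2\ge12\kappa\beta^2\lambda_i ,
\]
and the third-order measure is $\chi_{f,3}(x)=\|\Proj_{V_i}\nabla^3f(x)\|_F$. If there is no such
index, then $\chi_{f,3}(x)=0$. The point $x$ is $(\epsilon_1,\epsilon_2,\epsilon_3)$-critical if
$\chi_{f,j}(x)\le\epsilon_j$ for $j=1,2,3$.
\end{definition}

In AHOM, $\kappa$ is an adaptive estimate of $L_3$. Increasing $\kappa\beta^2$ can only shrink the
competitive subspace, so it can only decrease $\chi_{f,3}$. Let $S_0$ be the span of the
eigenvectors with nonpositive eigenvalues, and define
\[
\chi^0_f(x)=\|\Proj_{S_0}\nabla^3f(x)\|_F .
\]
Every index with $\lambda_i\le0$ satisfies the inequality in Definition~\ref{def:chi}. Hence
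\begin{equation}\label{weakest}
\chi_{f,3}(x)\ge\chi^0_f(x)\qquad\text{for all }\beta,\kappa>0,
\end{equation}
and it suffices to prove the lower bound for $\chi_f^0$.

\section{Construction of the Hard Function}\label{sec:hard}
We first build a function with many directions of negative curvature. A small perturbation then
turns this curvature into a large third-order measure.

\subsection{Two Auxiliary Functions}
The following lemma supplies the digit function $h$ and the perturbation $q$. Both are fixed, and
may be known to the algorithm. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:field}
There is a constant $C_0$, depending only on $p$, such that the following holds for large $n$ with
$\Lambda=C_0\log n$.
\begin{enumerate}[(a)]
\item For every integer $m\in[\sqrt n,n]$ there is a smooth function $h:\mR^m\to\mR$, with period
$2\pi$ in each variable, such that:
\begin{enumerate}[(i)]
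\item $\|\nabla^jh(y)\|\le\Lambda$ for all $y$ and $0\le j\le p+1$;
\item if $h(y)\le3$, then $\nabla^2h(y)$ has at least $2m/\Lambda$ eigenvalues that are at least $1$;
\item $\Pr(h(\theta)\ge1/2)\le10\exp(-m/(1024\Lambda))$ for $\theta$ uniform on $[0,2\pi)^m$.
\end{enumerate}
\item There is a smooth function $q:\mR^n\to\mR$ with $\|\nabla^jq(x)\|\le1$ for all $x$ and
$0\le j\le p+1$, such that
\[
\|\Proj_V\nabla^3q(x)\|_F\ge\frac{d^{3/2}}{\sqrt{n\Lambda}}
\]
for every $x$ and every subspace $V$ of dimension $d\ge n^{3/4}$.
\end{enumerate}
\end{lemma}

\subsection{The Hidden Counter}
Let $K$ be an integer with $3\le K\le n^{1/5}$, and put $m=\lfloor n/K\rfloor$ and
$\ell=\lceil\log_2(2K)\rceil$. For large $n$ we have $\Lambda\ge2$ and
\begin{equation}\label{sizes}
\frac m\Lambda\ge\frac n{2K\Lambda}\ge n^{3/4},\qquad 2K\le2^\ell\le4K .
\end{equation}
Split the first $Km$ coordinates of $x$ into blocks $x^1,\dots,x^K\in\mR^m$.

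A \emph{node} is a binary word $\nu$ of length less than $K$. Its \emph{level} is
$k=K-|\nu|$, its children are the words $\nu0$ and $\nu1$, and the root is the empty word
$\varnothing$. Each node receives an independent shift $\theta_\nu$, uniform on $[0,2\pi)^m$. For a
node of level $k$, set
\[
u_\nu(x)=h\big(2^{-k/2}x^k+\theta_\nu\big),\qquad
\bar u_\nu=\frac{u_\nu+\Lambda}{2\Lambda}\in[0,1].
\]
One may read $u_\nu\le1$ as the digit $0$ and $u_\nu\ge3$ as the digit $1$. By
Lemma~\ref{lem:field}(a)(iii), a point chosen without knowledge of $\theta_\nu$ almost always
has the digit $0$.

Fix smooth nondecreasing functions $\varphi_1,\varphi_2,\varphi_3:\mR\to[0,1]$ with
\[
\begin{array}{lll}
\varphi_1=0\text{ on }(-\infty,1], & \varphi_1=1\text{ on }[7/4,\infty), &\\
\varphi_2=0\text{ on }(-\infty,9/4], & \varphi_2=1\text{ on }[3,\infty), &\\
\varphi_3=0\text{ on }(-\infty,3/4], & \varphi_3=1\text{ on }[4,\infty), &
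\varphi_3'\ge1/4\text{ on }[1,3].
\end{array}
\]
The \emph{gate} of a node $\nu$ of level $k$ is
\[
\Gamma_\nu=\prod_{i=0}^{\min\{\ell,k-1\}-1}\varphi_2(u_{\nu01^i}),
\]
where $1^i$ is a run of $i$ ones and an empty product equals $1$. The gate is open when the
leading digits below $\nu0$, including that of $\nu0$ itself, are all $1$. This is the moment for a
carry at $\nu$.

Let $D_k=k2^{k+1}$, so that $D_k=2D_{k-1}+2^{k+1}$. Put $P_\nu=0$ for words of length $K$. For a
node of level $k$, define
\begin{equation}\label{rec}
\begin{aligned}
P_\nu={}&\big(1-\varphi_1(u_\nu)\big)\big(P_{\nu0}+2^k\Gamma_\nu\bar u_\nu\big)
+\varphi_1(u_\nu)\big(D_{k-1}+2^k\big)\\
&+\varphi_2(u_\nu)P_{\nu1}+2^k\varphi_3(u_\nu).
\end{aligned}
\end{equation}
The function $P=P_\varnothing$ measures the progress of the counter. By induction,
\begin{equation}\label{range}
0\le P_\nu\le D_k ,
\end{equation}
because the first line of \eqref{rec} is a convex combination of numbers in $[0,D_{k-1}+2^k]$ and
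the second line lies in the same interval.

Expanding the recursion gives
\begin{equation}\label{expand}
P=\sum_\nu W_\nu\Big[2^k\big(1-\varphi_1(u_\nu)\big)\Gamma_\nu\bar u_\nu
+\big(D_{k-1}+2^k\big)\varphi_1(u_\nu)+2^k\varphi_3(u_\nu)\Big],
\end{equation}
where $k$ is the level of $\nu$. The weight $W_\nu$ has one factor for each strict ancestor $\mu$
of $\nu$. This factor is $1-\varphi_1(u_\mu)$ if $\nu$ begins with $\mu0$, and $\varphi_2(u_\mu)$
if $\nu$ begins with $\mu1$.

The \emph{path} of a point $x$ starts at the root. From $\nu$ it moves to $\nu0$ if $u_\nu(x)<2$,
and to $\nu1$ otherwise. It contains one node of each level. The next lemma shows that only these
nodes matter near $x$, and that the derivatives of $P$ are much smaller than its range.

\begin{lemma}\label{lem:smooth}
In a neighborhood of any point $x$, the function $P$ depends only on those $u_\nu$ with $\nu$ on
the path of $x$. Moreover, for a suitable $C\ge2$,
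\[
\|\nabla^jP(x)\|\le M_0:=(CK\Lambda)^{3(p+1)}\qquad\text{for all $x$ and }2\le j\le p+1 .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be off the path, and let $\mu$ be its last ancestor on the path. The factor of $W_\nu$
belonging to $\mu$ is either $\varphi_2(u_\mu)$ with $u_\mu(x)<2$, or $1-\varphi_1(u_\mu)$ with
$u_\mu(x)\ge2$. In both cases it vanishes near $x$. Now let $\nu$ be on the path. The product
$(1-\varphi_1(u_\nu))\Gamma_\nu$ vanishes near $x$ unless $u_\nu(x)<2$ and $u_\mu(x)\ge2$ for every
node $\mu$ occurring in $\Gamma_\nu$. In that remaining case all these nodes lie on the path. This
proves the first claim, and shows that only one term of \eqref{expand} per level can be nonzero
near $x$.

The term of level $k$ is a sum of three products, each with a coefficient of at most $D_k$ and at
most $K+1$ factors. Each factor takes values in $[0,1]$, and is a function of one $u_\mu$ with
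derivatives of orders $1,\dots,p+1$ bounded by $C$. The level of $\mu$ is at least $k-\ell$. By
Lemma~\ref{lem:field}(a)(i) and the chain rule, the $i$-th derivative of a factor has norm at most
$(C\Lambda2^{(\ell-k)/2})^i$ for $1\le i\le p+1$. The product rule and \eqref{sizes} give, for
$j\ge2$,
\[
\|\nabla^jP(x)\|\le\sum_{k=1}^K3D_k\big((K+1)C\Lambda2^{(\ell-k)/2}\big)^j
\le6K\big(CK^{3/2}\Lambda\big)^j\sum_{k=1}^K2^{k(1-j/2)}
\le6K^2\big(CK^{3/2}\Lambda\big)^j .
\]
This is at most $M_0$ for $j\le p+1$.
\end{proof}

We now show that $-P$ has many directions of negative curvature until the leading digit is set.
The statement holds at all such points, however far they are from a valid state of the counter.

\begin{lemma}\label{lem:curv}
If $u_\varnothing(x)<3$, then there is a subspace of dimension at least $m/\Lambda$ on which
$w^\top\nabla^2P(x)w\ge\|w\|^2/(2\Lambda)$.
\end{lemma}

\begin{proof}
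Choose a node $\nu$ on the path of $x$ as follows.
\begin{enumerate}[\quad {Case} 1.]
\item If some node on the path has $1<u_\nu(x)<3$, take the one closest to the root.
\item Otherwise, take the node on the path with $u_\nu(x)\le1$ that is farthest from the root.
It exists because the root qualifies.
\end{enumerate}
Let $k$ be the level of $\nu$. In both cases $u_\nu(x)<3$, and every strict ancestor $\mu$ of
$\nu$ has $u_\mu(x)\le1$ or $u_\mu(x)\ge3$.

Regard \eqref{rec} as a function of independent variables $u_\mu$, and differentiate in $u_\nu$ at
the values given by $x$. For a strict ancestor $\mu$, the variable $u_\nu$ enters $P_\mu$ in two
ways. It enters through the child of $\mu$ on the path, whose coefficient is $1$. It may also enter
through $\Gamma_\mu$, which is nondecreasing in $u_\nu$ and has a nonnegative coefficient.
Therefore $\partial P/\partial u_\nu\ge\partial P_\nu/\partial u_\nu$. Furthermore,
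\[
\begin{aligned}
\frac{\partial P_\nu}{\partial u_\nu}={}&
\varphi_1'(u_\nu)\big(D_{k-1}+2^k-P_{\nu0}-2^k\Gamma_\nu\bar u_\nu\big)
+\big(1-\varphi_1(u_\nu)\big)\frac{2^k\Gamma_\nu}{2\Lambda}\\
&+\varphi_2'(u_\nu)P_{\nu1}+2^k\varphi_3'(u_\nu).
\end{aligned}
\]
All four terms are nonnegative by \eqref{range}. In Case~1 the last term is at least $2^k/4$. In
Case~2 the path continues through $\nu0,\nu01,\nu011,\dots$, and all these nodes have $u\ge3$.
Then $\Gamma_\nu=1$, and the second term equals $2^k/(2\Lambda)$. In both cases,
\begin{equation}\label{slope}
\frac{\partial P}{\partial u_\nu}\ge\frac{2^k}{2\Lambda}.
\end{equation}

By Lemma~\ref{lem:smooth}, near $x$ the block $x^k$ affects $P$ only through $u_\nu$. Let
$y=2^{-k/2}x^k+\theta_\nu$. For a vector $w$ supported on block $k$ and orthogonal to
$\nabla h(y)$, the chain rule gives
\[
w^\top\nabla^2P(x)w=\frac{\partial P}{\partial u_\nu}\,2^{-k}\,w^\top\nabla^2h(y)w .
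\]
Since $h(y)<3$, Lemma~\ref{lem:field}(a)(ii) provides a subspace of dimension at least
$2m/\Lambda$ on which $w^\top\nabla^2h(y)w\ge\|w\|^2$. Its intersection with $\nabla h(y)^\perp$
has dimension at least $m/\Lambda$, and \eqref{slope} completes the proof.
\end{proof}

\subsection{From Curvature to the Third-Order Measure}
We add a copy of $q$ with high frequency and small amplitude. It changes the Hessian very little,
but it dominates the third derivative. With $\omega=12K\Lambda^2M_0$, define
\begin{equation}\label{F}
F(x)=-P(x)+\frac{q(\omega x)}{4\Lambda\omega^2},\qquad M=M_0+\omega^{p-1}.
\end{equation}
Note that $M$ is bounded by a polynomial in $K$ and $\log n$ that depends only on $p$.

\begin{prop}\label{prop:F}
For every choice of the shifts, the function $F$ is smooth and satisfies:
\begin{enumerate}[\qquad(i)]
\item $\sup F-\inf F\le K2^{K+2}$;
\item $\|\nabla^jF(x)\|\le M$ for all $x$ and $2\le j\le p+1$;
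\item $\chi_F^0(x)\ge n$ whenever $u_\varnothing(x)<3$.
\end{enumerate}
\end{prop}

\begin{proof}
Parts (i) and (ii) follow from \eqref{range}, Lemma~\ref{lem:smooth} and the bounds on $q$. For
(iii), the Hessian of the second term of $F$ has norm at most $1/(4\Lambda)$. Hence
$\nabla^2F(x)$ is negative definite on the subspace given by Lemma~\ref{lem:curv}. By the
Courant--Fischer theorem and \eqref{sizes}, the space $S_0$ of $F$ at $x$ has dimension
$d\ge n/(2K\Lambda)\ge n^{3/4}$. We apply Lemma~\ref{lem:field}(b) to $q$ and \eqref{fiber} to
$P$, both with $V=S_0$, and obtain
\[
\chi_F^0(x)\ge\frac{\omega}{4\Lambda}\cdot\frac{d^{3/2}}{\sqrt{n\Lambda}}-M_0d
\ge d\left(\frac{\omega}{4\Lambda^2\sqrt{2K}}-M_0\right)\ge M_0d\ge n .
\]
The last step uses $M_0\ge2K\Lambda$.
\end{proof}

\section{Evaluation Complexity Analysis}\label{sec:lower}
By Proposition~\ref{prop:F}, an algorithm has to find a point where $u_\varnothing$ is large. We
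show that this takes about $2^K$ evaluations, because the shifts can only be learned roughly in
the order in which the counter uses them.

\begin{definition}
The position $s(\nu)$ of a node is defined by $s(\varnothing)=2^{K-1}$ and, for $\nu$ of level
$k\ge2$, by $s(\nu0)=s(\nu)-2^{k-2}$ and $s(\nu1)=s(\nu)+2^{k-2}$. For the position $s$ of a node
of level $k$, and for an integer $t$ with $0\le t<2^K-1$, put
\[
s^-=s-\max\{1,2^{k-1-\ell}\},\qquad t^+=\max\{s:\ s^-\le t\}.
\]
We write $F^{[t]}$ for the function obtained from $F$ by replacing $u_\nu$ with the constant $0$
for every node with $s(\nu)>t$.
\end{definition}

The positions number the nodes $1,\dots,2^K-1$ from left to right. We have $t^+\ge t+1$, and
$F^{[t]}$ depends only on the shifts with positions at most $t$.

\begin{lemma}\label{lem:reveal}
If $u_\nu(x)<1/2$ for every node with $s(\nu)>t$, then $F=F^{[t^+]}$ in a neighborhood of $x$.
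\end{lemma}

\begin{proof}
Let $\nu$ have level $k$ and position $s>t^+$, so that $s^->t$. We first check that
$W_\nu\Gamma_\nu$ contains the factor $\varphi_2(u_\mu)$ for the node $\mu$ at position $s^-$. If
$k\ge2$, the node $\nu01^i$ has position $s-2^{k-2-i}$, so the last factor of $\Gamma_\nu$ is the
required one. If $k=1$, then $s>1$ implies that $\nu=\mu10^i$ for some $\mu$ and $i\ge0$. This
$\mu$ has position $s-1$, and $\varphi_2(u_\mu)$ is a factor of $W_\nu$.

In \eqref{expand}, the function $u_\nu$ occurs inside $\varphi_1,\varphi_2,\varphi_3$ and in the
factor $\bar u_\nu$. Near $x$ we have $\varphi_j(u_\nu)=0=\varphi_j(0)$ for $j=1,2,3$. The factor
$\bar u_\nu$ is multiplied by $W_\nu\Gamma_\nu$, and thus by $\varphi_2(u_\mu)$. Since
$s(\mu)>t$, this factor vanishes near $x$ both in $F$ and in $F^{[t^+]}$. So the replacement changes
no term near $x$.
\end{proof}

\begin{lemma}\label{lem:time}
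Let $N=2^{K-2}-1$. For large $n$, and for every randomized algorithm that makes at most $N$
evaluations of $F$, the following holds with probability at least $1-e^{-\sqrt n}$ over the shifts
and the seed: every evaluation point and the output satisfy $u_\varnothing<1/2$.
\end{lemma}

\begin{proof}
Define $t_0=0$ and $t_i=t_{i-1}^+$. If the node at position $t_i$ has level $k$, then
$t_i-t_{i-1}\le1+2^{k-1-\ell}$. The positions $t_i$ are distinct, and there are $2^{K-k}$ nodes of
level $k$. Hence
\[
t_i\le i+\sum_{k=1}^K2^{K-k}\,2^{k-1-\ell}=i+K2^{K-1-\ell}\le i+2^{K-2}.
\]
In particular, $t_N<2^{K-1}=s(\varnothing)$.

Fix the seed, and assume without loss of generality that exactly $N$ evaluations are made. Consider
a simulated run in which the $i$-th evaluation, at a point $x_i$, is answered with $F^{[t_i]}$.
Let $x_{N+1}$ be the output of this run. For $i\le N+1$, the point $x_i$ depends only on the shifts
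with positions at most $t_{i-1}$. If $s(\nu)>t_{i-1}$, then $\theta_\nu$ is independent of $x_i$.
By periodicity and Lemma~\ref{lem:field}(a)(iii),
\[
\Pr\big(u_\nu(x_i)\ge1/2\big)\le10\exp(-m/(1024\Lambda)).
\]
There are fewer than $4^K$ such pairs $(i,\nu)$. Since $K\le n^{1/5}$ and
$m/\Lambda\ge n^{3/4}$, with probability at least $1-e^{-\sqrt n}$ we have $u_\nu(x_i)<1/2$ for all
of them.

On this event, Lemma~\ref{lem:reveal} shows that every simulated answer is also the answer for
$F$. By induction on $i$, the simulated run is the true run. Since $s(\varnothing)>t_N$, the event
includes $u_\varnothing(x_i)<1/2$ for all $i\le N+1$. Averaging over the seed finishes the proof.
\end{proof}

It remains to choose $K$ and to rescale. This gives our main result.

\begin{theorem}\label{thm:lower}
For every integer $p\ge3$ there are constants $n_0$ and $c$, depending only on $p$, with the
following property. Let $n\ge n_0$ and $\Delta,L_p,\epsilon_3>0$, and suppose that the number $Q$
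in \eqref{Q} satisfies
\[
\sqrt n\le Q\le\exp(n^{1/6}).
\]
For every randomized algorithm that makes at most $Q/(\log Q)^c$ evaluations, there is a smooth
function $f:\mR^n\to\mR$ such that:
\begin{enumerate}[\qquad(i)]
\item $\sup f-\inf f\le\Delta$;
\item $\|\nabla^jf(x)\|\le L_pr^{p+1-j}$ for all $x$ and $2\le j\le p+1$, for some
\[
0<r\le\left(\frac{\epsilon_3}{nL_p}\right)^{1/(p-2)}(\log Q)^c;
\]
\item with probability at least $1-e^{-\sqrt n}$, every evaluation point and the output satisfy
$\chi^0_f>\epsilon_3$.
\end{enumerate}
In particular, $f$ satisfies \eqref{class} for every $x_0$. On the event in (iii), the output is
not $(\epsilon_1,\epsilon_2,\epsilon_3)$-critical for any $\epsilon_1,\epsilon_2,\beta,\kappa$.
\end{theorem}

\begin{proof}
We have $\log n\le2\log Q$. Hence there is $c'$, depending only on $p$, such that for large $n$
\[
64KM^3\le(\log Q)^{c'}\qquad\text{whenever }3\le K\le\log_2Q .
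\]
Let $K$ be the largest integer with $2^K\le Q/(\log Q)^{c'}$, and let $c=c'+1$. For large $n$, the
bounds on $Q$ give $3\le K\le n^{1/5}$ and $2^{K-2}-1\ge Q/(\log Q)^c$.

Put $\rho=(\epsilon_3/(nL_p))^{1/(p-2)}$, so that $L_p\rho^{p+1}=\Delta/Q$. Define
\[
r=(2M)^{1/(p-2)}\rho,\qquad f(x)=\frac{L_pr^{p+1}}{M}\,F\!\left(\frac xr\right).
\]
Part (ii) follows from Proposition~\ref{prop:F}(ii) and $r\le2M\rho$. Since $(p+1)/(p-2)\le4$,
Proposition~\ref{prop:F}(i) gives
\[
\sup f-\inf f\le\frac{L_p}{M}\,(2M)^4\rho^{p+1}K2^{K+2}=64KM^3\,\frac{2^K}{Q}\,\Delta\le\Delta .
\]
If $u_\varnothing(x/r)<3$, then Proposition~\ref{prop:F}(iii) gives
\[
\chi_f^0(x)=\frac{L_pr^{p-2}}M\,\chi_F^0(x/r)\ge\frac{L_pr^{p-2}}M\,n=2\epsilon_3 .
\]
An evaluation of $f$ at $x$ is equivalent to an evaluation of $F$ at $x/r$. By
Lemma~\ref{lem:time}, the event in (iii) therefore has probability at least $1-e^{-\sqrt n}$ over
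the shifts and the seed. Some fixed choice of the shifts does at least as well as this average,
which proves (iii). The final assertion follows from \eqref{weakest}.
\end{proof}

Suppose that $\Delta$, $L_p$ and $\epsilon_3$ are fixed and $n$ grows. Then $r\to0$, so by (ii) the
Lipschitz constants of the derivatives of orders $1,\dots,p-1$ tend to zero. Bounding these
constants as well, as is done in \citep{ZHJ20}, does not affect the result. Moreover,
$\|\nabla^2f\|\le L_pr^{p-1}$, and together with (i) this gives
$\|\nabla f\|^2\le2\Delta L_pr^{p-1}$. For any fixed $\epsilon_1,\epsilon_2>0$ and large enough $n$,
every point of $\mR^n$ thus meets the first two tolerances.

Anandkumar and Ge \citep{AG16} make the stronger assumption that $\nabla^3f$ is Lipschitz in the
Frobenius norm. Some dependence on $n$ is unavoidable there too.

\begin{cor}
Let $Q_F=\Delta L_F^3\,n\,\epsilon_3^{-4}$. If $n$ is large and
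$\sqrt n\le Q_F\le\exp(n^{1/6})$, then conclusions (i) and (iii) of Theorem~\ref{thm:lower} hold
against algorithms making at most $Q_F/(\log Q_F)^c$ evaluations, for a function with
$\|\nabla^3f(x)-\nabla^3f(y)\|_F\le L_F\|x-y\|$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $p=3$ and $L_3=L_F/n$, and use \eqref{fiber}.
\end{proof}

\section{Matching Upper Bound for $p=3$}\label{sec:upper}
In this section $p=3$, so $Q=\Delta L_3^3n^4\epsilon_3^{-4}$. AHOM picks its third-order direction
at random. Algorithm~\ref{alg} picks it deterministically in polynomial time, with a better ratio.
It combines the choice of a largest fiber with the polarization identity, both standard tools in
tensor optimization \citep{HLZ10,LNSU18}.

\begin{algorithm}[ht]
\caption{Third-order direction with ratio $9n/2$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} A symmetric tensor $\cT$ and a subspace $V$, with orthonormal basis
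$v_1,\dots,v_d$ and projector $\Pi$, such that $\Proj_V\cT\ne0$.
\STATE \textbf{Step 1.} Choose $i,j$ to maximize $\|\cT(v_i,v_j,\Pi)\|$, and let
$z=\cT(v_i,v_j,\Pi)/\|\cT(v_i,v_j,\Pi)\|$.
\STATE \textbf{Step 2.} Among the four vectors $w=v_i\pm v_j\pm z$, choose one that maximizes
$|\cT(w,w,w)|$.
\STATE \textbf{Output:} $u=\pm w/\|w\|$, with the sign that makes $\cT(u,u,u)$ positive.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dir}
Algorithm~\ref{alg} returns a unit vector $u\in V$ with
$\cT(u,u,u)\ge\frac2{9n}\|\Proj_V\cT\|_F$.
\end{lemma}

\begin{proof}
By the equality in \eqref{fiber}, $\cT(v_i,v_j,z)\ge\|\Proj_V\cT\|_F/n$. For
$w_{\sigma\tau}=v_i+\sigma v_j+\tau z$ we have
\[
\sum_{\sigma,\tau=\pm1}\sigma\tau\,\cT(w_{\sigma\tau},w_{\sigma\tau},w_{\sigma\tau})
=24\,\cT(v_i,v_j,z).
\]
Hence the chosen $w$ satisfies $|\cT(w,w,w)|\ge6\,\cT(v_i,v_j,z)$. The claim follows from
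$\|w\|\le3$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that $f$ satisfies \eqref{class} with $p=3$, and that $L_3$ is known. A deterministic
algorithm finds, in at most $1+7\cdot10^4\,Q$ evaluations, a point with
$\chi_{f,3}\le\epsilon_3$ for all $\beta\ge9n/2$ and $\kappa\ge L_3$.
\end{theorem}

\begin{proof}
By monotonicity of the measure, we may take $\beta=9n/2$ and $\kappa=L_3$. Suppose that the current
point has $\chi=\chi_{f,3}(x)>\epsilon_3$. Apply Algorithm~\ref{alg} to $\nabla^3f(x)$ and the
competitive subspace, and put $\gamma=\nabla^3f(x)(u,u,u)$ and $\lambda=u^\top\nabla^2f(x)u$. Then
\[
\gamma\ge\frac\chi\beta,\qquad \lambda\le\frac{\chi^2}{12L_3\beta^2}\le\frac{\gamma^2}{12L_3}.
\]
Let $t=2\gamma/(3L_3)$. The remainder of the third-order Taylor expansion at a step $s$ is at most
$L_3\|s\|^4/24$. The gradient terms cancel in the following average:
\[
\frac23f(x+tu)+\frac13f(x-2tu)-f(x)\le\lambda t^2-\frac{\gamma t^3}3+\frac{L_3t^4}4
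\le-\frac{\gamma^4}{81L_3^3}.
\]
We evaluate both points and move to the better one. This lowers $f$ by more than
$\epsilon_3^4/(81\beta^4L_3^3)$, so there are at most $81(9/2)^4Q$ moves. Each move costs two
evaluations.
\end{proof}

The same direction can be used inside AHOM, which keeps its adaptivity and handles all three
tolerances. We recall what is needed from \citep{ZHJ20}. Iteration $k$ first takes a regularized
step from $x_k$ to $z_k$, which may be successful or not, and stops if $z_k$ meets the three
tolerances. If
\begin{equation}\label{test}
\chi_{f,3}(z_k)\ge\beta\big(24\chi_{f,1}(z_k)\kappa_k^2\big)^{1/3},
\end{equation}
it then tries a third-order step, which we skip when $\chi_{f,3}(z_k)=0$. This step is accepted if
it lowers $f$ by at least $\xi_1\chi_{f,3}(z_k)^4/(24\beta^4\kappa_k^3)$, where $\xi_1$ is a fixed
parameter. The value of $f$ never increases. For $p=3$, Proposition~3.1 and Lemmas~4.1--4.4 of
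\citep{ZHJ20} give a constant $C_1$ such that:
\begin{enumerate}[\quad(F1)]
\item a successful regularized step satisfies
$f(x_k)-f(z_k)\ge\max\{\chi_{f,1}(z_k)^{4/3},\chi_{f,2}(z_k)^2\}/C_1$;
\item the number of iterations is at most $C_1$ times one plus the number of successful regularized
steps;
\item $\kappa_k\le C_1$ for all $k$, and at most $C_1$ third-order steps are rejected.
\end{enumerate}
The constant depends on the Lipschitz constants of the first three derivatives and on the fixed
parameters of AHOM, but not on $n$ or $\beta$. These facts use the direction only through the
requirement that it is a unit vector $u$ in the competitive subspace with
$\nabla^3f(z_k)(u,u,u)\ge\chi_{f,3}(z_k)/\beta$.

\begin{cor}
Suppose that the first three derivatives of $f$ are Lipschitz in the spectral norm and that
$f(x_0)-\inf f\le\Delta$. With $p=3$, $\beta=9n/2$ and Algorithm~\ref{alg} as its direction
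subroutine, AHOM stops within
\[
O\Big(1+\Delta\max\{\epsilon_1^{-4/3},\ \epsilon_2^{-2},\ n^4\epsilon_3^{-4}\}\Big)
\]
iterations. The hidden constant depends only on $C_1$ and $\xi_1$.
\end{cor}

\begin{proof}
Consider an iteration that does not stop, has a successful regularized step, and has no rejected
third-order step. If $\chi_{f,1}(z_k)>\epsilon_1$ or $\chi_{f,2}(z_k)>\epsilon_2$, then (F1) gives a
decrease of at least $\min\{\epsilon_1^{4/3},\epsilon_2^2\}/C_1$. Otherwise
$\chi_{f,3}(z_k)>\epsilon_3$. If \eqref{test} holds, the accepted step gives a decrease of at least
$\xi_1(\epsilon_3/\beta)^4/(24C_1^3)$. If \eqref{test} fails, then
$\chi_{f,1}(z_k)>(\epsilon_3/\beta)^3/(24C_1^2)$, and (F1) again gives a constant multiple of
$(\epsilon_3/\beta)^4$. The total decrease is at most $\Delta$, which bounds the number of these
iterations. Facts (F2) and (F3) account for the others.
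\end{proof}

Finally, the restriction on $\beta$ in Theorem~\ref{thm:upper} is necessary up to a factor of order
$\sqrt{\log n}$. Below that range there may be no critical point to find.

\begin{prop}
Let $p=3$, let $n$ be large, and let $\Lambda=C_0\log n$ be as in Lemma~\ref{lem:field}. There is a
function $f$ satisfying \eqref{class} such that, whenever $12\kappa\beta^2\le L_3n^2/\Lambda$,
\[
\chi_{f,3}(x)\ge\frac{n}{\sqrt\Lambda}\left(\frac{\Delta L_3^3}2\right)^{1/4}
\qquad\text{for all }x\in\mR^n .
\]
\end{prop}

\begin{proof}
Take $f(x)=L_3r^4q(x/r)$ with $r=(\Delta/(2L_3))^{1/4}$. By Lemma~\ref{lem:field}(b), this function
satisfies \eqref{class}, and at every point $\lambda_1\le L_3r^2$ and
$\|\nabla^3f(x)\|_F\ge L_3rn/\sqrt\Lambda$. Hence
$\|\nabla^3f(x)\|_F^2\ge12\kappa\beta^2\lambda_1$, and the competitive subspace is all of $\mR^n$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:field}}\label{app}
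Both functions are multiples of one random trigonometric polynomial. We use the following tail
bound \citep[Lemma~1]{LM00}: if $X$ is chi-squared with $N$ degrees of freedom, then
\begin{equation}\label{chisq}
\Pr(X\le N/2)\le e^{-N/16}.
\end{equation}

Let $\sqrt n\le m\le n$, let $\xi$ be a standard Gaussian vector in $\mR^{2^m}$, and put
\[
g(y)=\big\langle\xi,\ e(y_1)\otimes\dots\otimes e(y_m)\big\rangle,\qquad e(t)=(\cos t,\sin t).
\]
The vectors $e(t)$ and $e'(t)$ are orthonormal. Hence, at each fixed $y$, the mixed derivatives
$(\prod_{i\in I}\partial_i)g(y)$, for $I\subseteq\{1,\dots,m\}$, are independent standard Gaussians.
Also, $\partial_i^2g=-g$ and $\partial_ig(y)=g(y+\frac\pi2\mathbf e_i)$, where $\mathbf e_i$ is the
$i$-th coordinate vector.

Let $\mathcal G$ be a uniform grid in $[0,2\pi)^m$ with spacing at most $m^{-2}$ and at most
$(7m^2)^m$ points. Modulo the periods, every point is within $\ell_1$-distance $1/2$ and Euclidean
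distance $m^{-3/2}$ of a grid point.

\medskip\noindent\textbf{Step 1: Uniform bounds on the derivatives.}
This is the usual net argument for the overlap of a random tensor with product vectors; compare
\citep{GFE09}. The covariance of $g(y)$ and $g(y')$ is
$\prod_i\cos(y_i-y_i')=\mathbb E\cos\langle\sigma,y-y'\rangle$, where $\sigma$ is uniform on
$\{\pm1\}^m$. For unit vectors $w_1,\dots,w_j$, let $\phi(y)=\nabla^jg(y)(w_1,\dots,w_j)$. By the
H\"older and Khintchine inequalities,
\[
\operatorname{Var}\phi(y)=\mathbb E\prod_{a=1}^j\langle\sigma,w_a\rangle^2\le(2j-1)!! .
\]
Since $\partial_i\phi(y)=\phi(y+\frac\pi2\mathbf e_i)$, we have $|\partial_i\phi|\le\sup|\phi|$.
Therefore $\sup|\phi|\le2\max_{\mathcal G}|\phi|$. Restricting each $w_a$ to a $1/2$-net of the
sphere, with at most $5^m$ points, loses another factor $2$ per vector. Thus
$\sup_y\|\nabla^jg(y)\|$ is at most $2^{j+1}$ times the largest absolute value among at most
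$(7m^25^j)^m$ centered Gaussians of variance at most $(2j-1)!!$. By a union bound, with probability
at least $0.9$,
\begin{equation}\label{sup}
\|\nabla^jg(y)\|\le A\sqrt m\quad\text{for all $y$ and }0\le j\le p+1,
\qquad\text{where }A=C\sqrt{\log n}.
\end{equation}
We set $\Lambda=128A^2$.

\medskip\noindent\textbf{Step 2: Proof of (a).}
Let $h=128A\,g/\sqrt m$. Then \eqref{sup} gives (i).

For (ii), consider $Z(y)=(\nabla^2g(y)+g(y)I)/\sqrt m$. This matrix has zero diagonal, and
$\frac m2\|Z(y)\|_F^2$ is chi-squared with $m(m-1)/2$ degrees of freedom. By \eqref{chisq} and a
union bound, for large $n$ we have $\|Z(y)\|_F^2\ge(m-1)/2$ on all of $\mathcal G$ with probability
at least $0.9$. Under \eqref{sup}, $\|Z(y)\|\le2A$, and moving to the nearest grid point changes $Z$
by at most $2A/m$ in the Frobenius norm. Hence $\|Z(y)\|_F^2\ge m/4$ for all $y$.

It follows that the absolute values of the eigenvalues of $Z(y)$ sum to at least $m/(8A)$. The trace
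is zero, so the positive eigenvalues sum to at least $m/(16A)$. Those below $1/(32A)$ contribute at
most $m/(32A)$, and each of the others is at most $2A$. Therefore at least
$m/(64A^2)=2m/\Lambda$ eigenvalues are at least $1/(32A)$. Since
$\nabla^2h(y)=128A\,Z(y)-h(y)I$, the corresponding eigenvalues of $\nabla^2h(y)$ are at least
$4-h(y)$. This proves (ii).

For (iii), each fixed $\theta$ satisfies
\[
\Pr\nolimits_\xi\big(h(\theta)\ge1/2\big)
=\Pr\nolimits_\xi\Big(g(\theta)\ge\frac{\sqrt m}{256A}\Big)\le\exp\Big(-\frac m{1024\Lambda}\Big).
\]
By Fubini's theorem and Markov's inequality, (iii) holds with probability at least $0.9$ over $\xi$.
The three events of probability at least $0.9$ have a common point, which gives the required $h$.

\medskip\noindent\textbf{Step 3: Proof of (b).}
Take $m=n$. Fix a point $y$ and a subspace $V$ of dimension $d\ge n^{3/4}$. Consider the symmetric
third-order tensors $\cA$ with $\Proj_V\cA=\cA$ and $\cA_{iij}=0$ for all $i,j$. For large $n$, they
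form a space of dimension
\[
N\ge\frac{d^3}6-n^2\ge\frac{d^3}7 .
\]
For $\cA$ in this space,
\[
\langle\Proj_V\nabla^3g(y),\cA\rangle=6\sum_{i<j<k}\cA_{ijk}\,\partial_i\partial_j\partial_kg(y).
\]
As $\cA$ runs through an orthonormal basis, these are independent centered Gaussians of variance
$6$. By \eqref{chisq}, except with probability $\exp(-d^3/112)$,
\begin{equation}\label{proj}
\|\Proj_V\nabla^3g(y)\|_F\ge\sqrt{3N}\ge d^{3/2}/2 .
\end{equation}

Represent $V$ by a matrix $U\in\mR^{n\times d}$ with orthonormal columns, so that
$\|\Proj_V\cT\|_F=\|\cT(U,U,U)\|_F$. By a volume comparison, the set of these matrices has an
$n^{-2}$-net in the spectral norm with at most $(3n^2)^{nd}$ elements. Since $d^2\ge n^{3/2}$,
\[
\sum_{n^{3/4}\le d\le n}(7n^2)^n(3n^2)^{nd}\exp(-d^3/112)\le0.1
\]
for large $n$. We may therefore fix $\xi$ for which \eqref{sup} holds and \eqref{proj} holds for all
$y\in\mathcal G$, all $d\ge n^{3/4}$ and all $U$ in the nets.

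By \eqref{fiber} and \eqref{sup}, both $\|\nabla^3g\|_F$ and the Lipschitz constant of $\nabla^3g$
in the Frobenius norm are at most $An^{3/2}$. Moving $y$ to the grid thus changes
$\|\nabla^3g(y)(U,U,U)\|_F$ by at most $A$, and moving $U$ to the net changes it by at most
$3An^{-1/2}$. For large $n$ we have $4A\le d^{3/2}/4$, so
\[
\|\Proj_V\nabla^3g(y)\|_F\ge d^{3/2}/4
\]
for all $y$ and all $V$ of dimension $d\ge n^{3/4}$. Since $4A\le\sqrt\Lambda$, the function
$q=g/(A\sqrt n)$ has the properties stated in (b). \qed

\end{document}
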